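# Limits of Hallucination in Continuous-time Model-based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

OCoRL (Treven et al., 2023) learns to control an unknown ODE by planning optimistically in a Gaussian process (GP) confidence band of width $\beta_n$. Its regret bound rests on two safeguards. The measurement rule restarts its simulation of order $\beta_n$ times per episode, and the planner is confined to Lipschitz models. We prove that both are necessary. For the RBF kernel, the worst-case regret over $N$ episodes jumps from $\sqrt N\,\mathrm{polylog}\,N$ to $N/\mathrm{polylog}\,N$ when the number of measurements per episode is cut by a large enough constant factor. Without the Lipschitz constraint, which the implemented planner omits, the regret is exponential in $\beta_n$ until it becomes linear in $N$, however the measurements are chosen. A better concentration inequality cannot prevent this. In dimension $d$, every width schedule valid under sequential sampling is $\Omega((\log M/\log\log M)^{d/2})$ after $M$ observations, which forces linear regret for $d\ge3$. Finally, we show that a larger GP regularizer makes both safeguards unnecessary.

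## 1 Introduction

A learner in continuous time has to choose when to look at the system. It would like to look where its model is least certain, but it does not know where the system will go. Treven et al. (2023) address this by simulating, or *hallucinating*, the trajectory of an optimistic model. Their algorithm OCoRL uses this trajectory to select both the policy and the measurement times.

Since a hallucinated trajectory can drift away from the real one, their analysis restrains it in two ways. It divides episode $n$ into $m_n=\Theta(\beta_n)$ buckets and restarts the simulation from the real state in each. It also requires the optimistic model to have the Lipschitz constant of the true dynamics.

Both safeguards are costly. The first makes the number of measurements per episode grow without bound, and the second makes planning much harder. The experiments of Treven et al. (2023) use neither, and their Appendix B.1 removes the second for discretized systems. This suggests that both might be artifacts of the proof. We show that they are not.

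**Contributions** Our main result locates the number of measurements that the adaptive rule of OCoRL needs, up to a constant factor (Theorem 1). We then determine how the regret of unconstrained planning depends on $\beta_n$, in continuous and in discrete time (Theorem 2). Next, we bound valid confidence widths for the RBF kernel from below (Theorem 4), so that unconstrained planning fails for *every* valid width schedule (Corollary 5). Proposition 6 gives a complementary upper bound and a repair. The regret lower bounds hold for every way of breaking ties. They concern OCoRL and its unconstrained variant, not all learning algorithms.

## 2 Problem setting

We use the setting of Treven et al. (2023), with Euclidean norms and horizon $T=1$. A policy $\pi:\mathbb R^{d_x}\to\mathcal U\subset\mathbb R^{d_u}$ and a vector field $f$ give the cost
$$J(\pi,f)=\int_0^1c(x,\pi(x))\,dt,\qquad \dot x=f(x,\pi(x)),\quad x(0)=x_0 .$$
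We write $z=(x,u)$ and $d=d_x+d_u$. In episode $n$, the learner runs $\pi_n$ on the unknown field $f^*$, which produces the trajectory $z_n(t)$. A *measurement selection strategy* (MSS) picks $m_n\ge1$ times. At each of them, the learner records $z_n(t)$ and observes $f^*(z_n(t))$ with independent $\mathcal N(0,I)$ noise. Let $M_n=m_1+\dots+m_n$.

**Performance measure** Let $\Pi$ be the class of all $L_\pi$-Lipschitz policies. Episode $n$ has regret $r_n=J(\pi_n,f^*)-\min_{\pi\in\Pi}J(\pi,f^*)$, and $R_N=\sum_{n\le N}r_n$.

### 2.1 Assumptions

The cost $c$ is $L_c$-Lipschitz, and $f^*$ belongs to the class $\mathcal F$ of $L_f$-Lipschitz fields. Each coordinate of $f^*$ has norm at most $B$ in the RKHS of a kernel $k$ with $k(z,z)=1$. The kernel is either RBF, $k(z,z')=e^{-|z-z'|^2/2}$, or Matérn with smoothness $\nu>1$.

After $n$ episodes, let $\mathbf K_n$ be the Gram matrix, $\mathbf k_n(z)$ the vector of kernel values, and $\mathbf y_j$ the observations of coordinate $j$. The GP model is
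$$\mu_{n,j}(z)=\mathbf k_n(z)^\top(\mathbf K_n+\lambda I)^{-1}\mathbf y_j,\qquad \sigma_n^2(z)=1-\mathbf k_n(z)^\top(\mathbf K_n+\lambda I)^{-1}\mathbf k_n(z).$$
As in OCoRL, $\lambda=1$ is the noise variance, except in Section 3.4. The confidence band is
$$\mathcal M_n=\{f:\ |f_j(z)-\mu_{n,j}(z)|\le\beta_n\sigma_n(z)\ \text{for all }z,j\}.$$
We write $\beta_n^*$ for the smallest width with $f^*\in\mathcal M_n$. Thus the model is calibrated when $\beta_n\ge\beta_n^*$.

The information gain $\gamma_M$ is the maximum of $\frac12\log\det(I+\mathbf K)$ over $M$ points of a fixed cube containing the real trajectories. The standard width is of order $\sqrt{\gamma_{M_n}}$. Substituting the usual bounds on $\gamma_M$ gives $(\log M_n)^{(d+1)/2}$ for RBF and, up to logarithms, $M_n^{d/(4\nu+2d)}$ for Matérn.

### 2.2 Planners and the adaptive MSS

OCoRL selects
$$(\pi_n,f_n)\in\arg\min\{J(\pi,f):\ \pi\in\Pi,\ f\in\mathcal M_{n-1}\cap\mathcal F\}.$$
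We denote the planned trajectory by $\hat z_n(t)$.

The *unconstrained planner* drops $\mathcal F$. Following Curi et al. (2020) and Appendix C.5 of Treven et al. (2023), it minimizes the cost of
$$\dot{\hat x}=\mu_{n-1}(\hat z)+\beta_{n-1}\sigma_{n-1}(\hat z)\,\eta(t)$$
over $\pi\in\Pi$ and measurable $\eta:[0,1]\to[-1,1]^{d_x}$. As in the original analysis, we assume that planning problems are solved exactly.

The *adaptive MSS* divides $[0,1]$ into $m_n$ equal buckets. In each bucket it restarts the planned dynamics from the real state. It then takes one measurement, at a time that maximizes $\sigma_{n-1}$ along this simulation.

## 3 Lower Bounds for Optimistic Continuous-time RL

All proofs are in Appendix A.

### 3.1 Adaptive measurement selection

Let $\mathcal C$ be the class of RBF instances with $d_x=d_u=2$, $B=L_c=1$, $L_f=2$, $L_\pi\le1$, and real trajectories in $[-1,1]^4$. By Theorem 3 of Treven et al. (2023), a suitable $m_n=\Theta(\beta_n)$ gives $R_N=\mathcal O(\beta_N\sqrt{N\gamma_N})$ uniformly on $\mathcal C$. This order of $m_n$ cannot be reduced. Below, $a\ll b$ means $a=o(b)$.

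**Theorem 1.** *There is an absolute constant $A$ with the following property. Fix $\delta\in(0,1)$ and run OCoRL with the adaptive MSS.*

*(a) Suppose that $\beta_n\equiv\beta$ and $m_n\equiv m$ are tuned to $N$, with $(\log N)^{3/2}\ll\beta\le(\log N)^{\mathcal O(1)}$ and $4\le m\le\beta/A$. For every large $N$, some instance in $\mathcal C$ has*
$$R_N\ge N/(\log N)^{\mathcal O(1)}$$
*with probability at least $1-\delta$.*

*(b) Suppose that $\beta_n$ and $m_n\ge4$ are nondecreasing sequences with $(\log n)^{3/2}\ll\beta_n\le(\log n)^{\mathcal O(1)}$ and $m_{n^2}=\mathcal O(m_n)$. If $m_n\ll\beta_n$, then for every $\alpha>0$ and every large $N$, some instance in $\mathcal C$ has $R_N\ge N^{1-\alpha}$ with probability at least $1-\delta$.*

The standard width for $\mathcal C$, of order $(\log n)^{5/2}$, meets these conditions. The lower bound on the width is used only to ensure $\beta_n\ge2\beta_n^*$, which also holds for twice any calibrated width. Proposition 7 gives a finite version that allows data-dependent $\beta_n$ and $m_n$.

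**Why the threshold is $\beta_n$** In our instance, the planner believes that a short pulse of an input $b$ moves a coordinate $y$. In reality, $y$ never moves. The pulse lies in the first bucket and lasts a time of order $1/m$. Let $V$ be the sum of $b^2$ over all past measurements. Refuting the belief requires $V\gtrsim\beta^2$.

The uncertainty about the effect of the pulse is roughly $b/\sqrt V$. After the pulse, the hallucinated state has $y\approx b/m$, and no data exist in that direction. Once $V\gg m^2$, this fictitious state is the most uncertain point of the bucket. The MSS then measures after the pulse, finds the real system at $y=b=0$, and learns nothing about the belief. So $V$ stalls at order $m^2$, and the belief survives if $m$ is a small multiple of $\beta$.

### 3.2 Planning without the Lipschitz constraint

Consider the instance with $d_x=1$, $x_0=0$, $f^*=0$, $\mathcal U=[0,1]^{d_u}$, $L_\pi=1$ and
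$$c(x,u)=\frac{v}{H}-\min\{v,|x|\},\qquad v=(u_1-|x|)_+ ,\tag{1}$$
where $H=12$. Its *$K$-step version* has dynamics $x_{i+1}=f^*(z_i)$, cost $\sum_{i=1}^Kc(z_i)$ and $H=6K$. There the unconstrained planner minimizes over all of $\Pi\times\mathcal M_{n-1}$.

**Theorem 2.** *There is a constant $q>0$, depending only on the kernel and on $d$, such that the following holds for every MSS and every $n$. Assume that $\beta_n\ge\beta_n^*$ for the RBF kernel, or that $\beta_n\ge2\beta_n^*$ for a Matérn kernel. Then the unconstrained planner has*
$$r_{n+1}\ge\frac1{48}\min\left\{\frac13,\ \frac{e^{q\beta_n/8}-1}{\sqrt{1+M_n}}\right\}.$$
*In the $K$-step version, if also $q\beta_n\ge2$, it has*
$$r_{n+1}\ge\frac1{12K}\min\left\{\frac13,\ \frac{(q\beta_n/2)^K}{\sqrt{1+M_n}}\right\}.$$

With the standard widths, the hypothesis holds with high probability for all large $n$, because the data lie in a hyperplane (Fact 14). We draw three consequences.

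- In continuous time, the regret is linear whenever $\beta_n\gg\log M_n$. This covers the standard RBF and Matérn widths, even with the oracle MSS of Treven et al. (2023).
- If $M_n\le n\,\mathrm{polylog}\,n$ and $\beta_n\gtrsim\sqrt{\log n}$, then $R_N\ge\sqrt N\,e^{\Omega(\sqrt{\log N})}$. This covers the data-dependent RBF width of Fact 14, since $\det(I+\mathbf K_n)\ge1+M_n$.
- The discrete-time bound in Appendix B.1 of Treven et al. (2023) has degree $K$ in $\beta_N$, and Theorem 2 attains that degree. For $d=2$ and the standard Matérn width, the regret is linear once $K\ge\nu+1$.

The cause is a direction in which the real state cannot move. The uncertainty grows linearly in that direction however much data we collect, so the hallucination escapes at an exponential rate of order $\beta_n$.

Such directions occur in familiar systems. Write a pendulum in the coordinates $(x_1,x_2,\omega)=(\cos\vartheta,\sin\vartheta,\dot\vartheta)$. Then $f^*=(-x_2\omega,\ x_1\omega,\ x_2+u)$, which we cut off smoothly far from the reachable set. Take $\mathcal U=[-1,1]$, the hanging start $x_0=(-1,0,0)$, and the swing-up cost $|x-(1,0,0)|^2+u^2$.

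**Proposition 3.** *Fix any horizon and a Matérn kernel. If $\beta_n\ge2\beta_n^*$, the unconstrained plan for the pendulum in episode $n+1$ has cost $\mathcal O(\log(2+M_n)/\beta_n)$.*

The planner can reach the top by passing through the pivot. When $\beta_n\gg\log M_n$, its planned torque therefore tends to zero in $L^2$.

### 3.3 Width of the Gaussian process model

One might hope that the standard width is merely loose. Call a nondecreasing function $\beta(\cdot)$ *valid* if it is calibrated under every sequential design in the cube. That is, with probability at least $1-\delta\ge\frac12$, the band of width $\beta(M)$ contains $f^*$ after every number $M$ of observations. Lemma 2 of Treven et al. (2023) uses a width of this kind. We only need validity for $f^*=0$.

**Theorem 4.** *For the RBF kernel in dimension $d$, every valid width satisfies*
$$\beta(M)=\Omega\big((\log M/\log\log M)^{d/2}\big).$$

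This is within a factor $(\log M)^{1/2+o(1)}$ of the standard width. For $d\ge3$ it gives $\beta(M)\gg\log M$, so Theorem 2 yields the following.

**Corollary 5.** *Take instance (1) with the RBF kernel and $d_u\ge2$, and let $\beta_n=\beta(M_n)$ for any valid width. For every MSS, with probability at least $1-\delta$, the unconstrained planner has $r_n\ge1/144$ for all large $n$.*

### 3.4 Removing both safeguards

Both lower bounds are driven by a large $\beta_n$. Theorem 4 prevents us from shrinking it at $\lambda=1$, but we can increase $\lambda$, as Whitehouse et al. (2023) do for GP-UCB.

**Proposition 6.** *Let $\lambda\ge1$, and suppose that $\beta_n^*\le\beta_n\le\beta$ for all $n<N$. There is a constant $C$, depending only on $d_x$, $L_f$, $L_\pi$, $L_c$ and the kernel, such that the unconstrained planner with the adaptive MSS and $m_n\ge C\beta$ has*
$$R_N\le C\beta e^{C\beta}\sqrt{\lambda N\gamma_N}.$$
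*In particular, take $\beta_n\equiv B+1$, $m_n\equiv m=\lceil C(B+1)\rceil$ and $\lambda=1+2\gamma_{mN}+2\log(d_x/\delta)$. Then, with probability at least $1-\delta$,*
$$R_N=\mathcal O\Big(\sqrt{N\gamma_N\,(\gamma_N+\log(1/\delta))}\Big).$$

The first bound shows that the exponential in Theorem 2 has the right form. The second has the same dependence on $N$ as the bound for OCoRL. It uses a constant number of measurements per episode and no Lipschitz constraint, at the price of a constant factor exponential in $B$.

**Summary** With the standard GP posterior, the adaptive MSS needs $\Theta(\beta_n)$ measurements per episode, and the planner needs its Lipschitz constraint. Sharper analysis cannot remove these requirements, but a larger regularizer can.

## 4 Related work

**Model-based Reinforcement Learning** Curi et al. (2020) introduced hallucinated controls. Their discrete-time bound contains the confidence width raised to the power of the horizon. Kakade et al. (2020) avoid such a factor for systems with Gaussian process noise. Theorem 2 shows that deterministic systems do incur it. For GP-UCB with Matérn kernels, Wang and Zhang show that polynomially growing optimism gives suboptimal regret; see the account in Xu (2026, Appendix E.4). They assume a slack similar to our condition $\beta_n\ge2\beta_n^*$. Our failures have a different cause, which is absent in bandits: the point that the learner believes it is exploring is never visited.

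**Continuous-time Reinforcement Learning** Treven et al. (2023) is the closest work, and our proof of Proposition 6 adapts their argument. Iten et al. (2025) replace joint optimization by an uncertainty bonus, and still choose their model from $\mathcal M_{n-1}\cap\mathcal F$. Zhao et al. (2025) measure once per episode at a uniformly random time, a strategy to which Theorem 1 does not apply. Schötz and Siebel (2024) prove lower bounds for ODE estimation by hiding deviations between fixed observation times. In Theorem 1 the times are chosen adaptively, so the construction has to steer them. We know of no earlier lower bound for the adaptive MSS.

**Confidence widths** Vakili et al. (2021b) asked whether the factor $\sqrt{\gamma_M}$ can be removed from sequential confidence bounds. Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds, and the latter list the RBF kernel as open. Theorem 4 answers the question negatively for the RBF posterior band. Accumulating stopping biases over many coordinates is a known idea (Lattimore, 2023). We implement it in the flat limit, where RBF interpolation resembles polynomial interpolation (Driscoll and Fornberg, 2002).

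## 5 Conclusion

We showed that the measurement count and the Lipschitz constraint of OCoRL are both needed with its GP model, and that regularization removes the need for either.

The results are theoretical and have limits. The instance of Theorem 1 depends on $N$, has a nonconvex input set and a small $L_\pi$, and gives large polylogarithmic factors. We do not analyze the batch selection heuristics or the tracking controller in the experiments of Treven et al. (2023). It remains open whether the data-dependent RBF width can cause linear regret, and whether controllability prevents the failure in Theorem 2.

## A Theory

Appendices A.1 to A.4 prove the results of Sections 3.1 to 3.4, and Appendix A.5 collects standard facts. Throughout, $G(z)=e^{-|z|^2/2}$ and $\|\cdot\|$ is the RKHS norm. We write $E_j(h)$ for the sum of $h^2$ over the points measured in episode $j$, and set
$$\mathcal B_n=\Big\{h:\ \|h\|^2+\sum_{j\le n}E_j(h)\le1\Big\}.$$
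By Fact 12, $\sigma_n(z)=\max_{h\in\mathcal B_n}h(z)$.

### A.1 Bounding the Regret of the Adaptive MSS

**The instance** Fix an integer $m\ge4$ and $0<\varepsilon\le1/128$. Put
$$w=\frac1{8m},\qquad \psi(s)=(w-|s-2w|)_+,\qquad U(s)=\varepsilon^3\big(s,\psi(s)\big).$$
The pulse $\psi$ is supported on $[w,3w]$, with height $w$ and integral $w^2$. The state is $x=(p,y)$ and the input is $u=(a,b)$. Let
$$x_0=0,\qquad f^*=(\varepsilon^2G,\ 0),\qquad \mathcal U=U([0,2]),\qquad L_\pi=2\varepsilon .$$

Let $Y$ solve $Y'=\varepsilon^3\psi+Y$ with $Y(0)=0$. On $[0,2]$, it is nondecreasing and at most $\varepsilon^3$. On $[3w,2]$, it is at least $y_*:=\varepsilon^3w^2$. For $s\in[0,2]$, define the curves
$$\zeta(s)=\big(\varepsilon^2s,\ 0,\ U(s)\big),\qquad \Gamma(s)=\big(\varepsilon^2s,\ Y(s),\ U(s)\big).$$
The cost is
$$c(z)=\min\big\{\operatorname{dist}(z,\Gamma([0,2])),\ \ y_*/4+|u|\big\}.$$
This instance belongs to $\mathcal C$.

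**Proposition 7.** *There is an absolute constant $A\ge1$ such that the following holds. Let $\kappa,\bar\beta\ge1$, $\varepsilon\le(Am^{7/2}\bar\beta)^{-1}$ and $n_0=\lceil\varepsilon^{-6}\rceil$. Consider a run of OCoRL with the adaptive MSS in which $4\le m_n\le m$ for all $n\le N$. Suppose that, for $n_0<n\le N$,*
$$m_n\ge m/\kappa,\qquad \max\{2\beta^*_{n-1},\ A\sqrt\kappa\,m\}\le\beta_{n-1}\le\bar\beta .$$
*Then $r_n\ge\varepsilon^3/(256m^2)$ for all $n_0<n\le N$.*

We assume these hypotheses in Lemmas 8 to 10. In this subsection, $C$ and $\mathcal O(\cdot)$ denote absolute constants that do not depend on $A$. Put $\tau=\bar\beta\varepsilon$. Then $\varepsilon\le\tau\le(8w)^{7/2}/A$, so a large $A$ makes $\tau/w^{7/2}$ as small as we need.

Both curves and all real trajectories lie within $3\varepsilon^2$ of the origin. Under any policy, $y\equiv0$ and $p(t)=\varepsilon^2t+\mathcal O(\varepsilon^6)$. Hence
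$$z_n(t)=\zeta(t)+\mathcal O(\varepsilon^3).\tag{2}$$
For $\|h\|\le1$, Taylor expansion at the origin (Fact 13) gives
$$h(\zeta(s))=\ell_h(s)+\theta_h\,\varepsilon^3\psi(s)+\mathcal O(\varepsilon^4),\tag{3}$$
where $\ell_h$ is affine and $\theta_h=\partial_bh(0)\in[-1,1]$. Write $\|\ell_h\|_\infty=\max_{[0,2]}|\ell_h|$. The measurements outside the first bucket control this affine part.

**Lemma 8.** *If $|z_j(t)-\zeta(t)|\le\rho$ for all $t$, then every $h$ with $\|h\|\le1$ satisfies*
$$\|\ell_h\|_\infty\le C\Big(\sqrt{E_j(h)/m_j}+\rho+\varepsilon^4\Big).$$

*Proof.* Pair bucket $i$ with bucket $i+\lfloor m_j/2\rfloor$ for $2\le i\le\lceil m_j/2\rceil$. These pairs are disjoint. Since $m_j\ge4$, there are at least $m_j/4$ of them, and the two measurement times of a pair differ by at least $1/5$. For some pair, both values of $h^2$ are at most $4E_j(h)/m_j$.

Both times are at least $1/m_j\ge8w$, so $\psi$ vanishes there. By (3) and the 1-Lipschitz continuity of $h$, the claimed bound holds for $|\ell_h|$ at these two times. It extends to $[0,2]$ because $\ell_h$ is affine. ∎

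Call an episode *misled* if its plan has cost zero. Let $V_n$ be the sum of $b^2$ over all points measured in episodes $1,\dots,n$.

**Lemma 9.** *Let $n_0<n\le N$. If $2+V_{n-1}\le\beta_{n-1}^2/4$, then episode $n$ is misled. If episode $n$ is misled, then:*

*(i) $\hat z_n(t)=\Gamma(s(t))$ for a continuous function $s$ with $s(0)=0$ and $|s(t)-t|\le C\tau$;*

*(ii) $z_n(t)=\zeta(t)+\mathcal O(\tau\varepsilon^3)$, and the real input has $b=0$ for all $t\ge4w$;*

*(iii) $r_n\ge y_*/4$.*

*Proof.* Let $g=(y+b)G$, which has norm $\sqrt2$. All data have $y=0$, so Fact 12 gives
$$|g|\le\sqrt{2+V_{n-1}}\,\sigma_{n-1}\le\beta_{n-1}\sigma_{n-1}/2 .$$
Since $\beta^*_{n-1}\le\beta_{n-1}/2$, the field $(\varepsilon^2G,g)$ lies in $\mathcal M_{n-1}$. It is 2-Lipschitz by Fact 13.

The policy $U(p/\varepsilon^2)$, with its argument clipped to $[0,2]$, lies in $\Pi$. Under this field and policy, $s=p/\varepsilon^2$ satisfies $\dot s=G\in(0,1]$ and $dy/ds=y+\varepsilon^3\psi(s)$. The trajectory therefore stays on $\Gamma$ and has cost zero. As $c\ge0$, every optimal plan has cost zero.

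(i) A plan of cost zero stays on $\Gamma$, so $\hat z_n(t)=\Gamma(s(t))$ with $s=\hat p/\varepsilon^2$. Let $h\in\mathcal B_{n-1}$. Some $j\le n_0$ has $E_j(h)\le\varepsilon^6$, so (2) and Lemma 8 give $\|\ell_h\|_\infty\le C\varepsilon^3$. By (3) and $Y\le\varepsilon^3$, it follows that $\sigma_{n-1}\le C\varepsilon^3$ on $\Gamma$.

Both $f_n$ and $f^*$ lie in $\mathcal M_{n-1}$. Hence $|\dot{\hat p}-\varepsilon^2G(\hat z_n)|\le C\bar\beta\varepsilon^3$. Since $G=1-\mathcal O(\varepsilon^4)$ on $\Gamma$, we get $|\dot s-1|\le C\tau$.

(ii) By (i), the planned and real states differ by $\mathcal O(\tau\varepsilon^2)$. Since $L_\pi=2\varepsilon$, their inputs differ by $\mathcal O(\tau\varepsilon^3)$. The planned input is $U(s(t))=U(t)+\mathcal O(\tau\varepsilon^3)$, which proves the estimate.

The real input lies in $\mathcal U$, so it equals $U(s')$ for some $s'$ with $|s'-t|\le C\tau\le w$. For $t\ge4w$, this gives $\psi(s')=0$ exactly.

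(iii) Let $t\ge1/2$. The point $z_n(t)$ differs from $\Gamma(s)$ by at least $\varepsilon^2/4$ in the coordinate $p$ if $s<3w$, and by at least $y_*$ in the coordinate $y$ otherwise. Its input has norm at least $\varepsilon^3/4\ge y_*$. So $c(z_n(t))\ge y_*$, and $J(\pi_n,f^*)\ge y_*/2$. The policy $u\equiv0$ costs at most $y_*/4$. ∎

The next lemma is the core of the argument. It shows that the MSS stops gathering information about the pulse.

**Lemma 10.** *Let $n_0\le n\le N$. If episodes $n_0+1,\dots,n$ are all misled, then $V_n\le C\kappa m^2$.*

*Proof.* Every input has $b\le\varepsilon^3w$, so $V_{n_0}\le n_0m\varepsilon^6w^2\le1$. In a misled episode $j>n_0$, only the first measurement can have $b>0$, by Lemma 9(ii). Denote its $b$-coordinate by $b_j$.

Set $n_1=n_0+\lceil A_0\kappa\varepsilon^{-6}w^{-4}\rceil$, where $A_0\ge1$ is an absolute constant chosen below. The episodes in $(n_0,n_1]$ contribute at most $2A_0\kappa/w^2$ to $V_n$. It remains to treat $n>n_1$ and to show that $\sum_{n_1<j\le n}b_j^2\le C/w^2$.

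*Step 1: the affine part has been learned.* Let $h\in\mathcal B_{n_1}$. Some $j\in(n_0,n_1]$ has $E_j(h)\le\varepsilon^6w^4/(A_0\kappa)$, and $m_j\ge1/(8w\kappa)$. Lemma 8, Lemma 9(ii) and (3) give, for all $s$,
$$|h(\zeta(s))-\theta_h\varepsilon^3\psi(s)|\le C\varepsilon^3\big(w^{5/2}A_0^{-1/2}+\tau\big)\le\varepsilon^3w^{5/2}/6 .\tag{4}$$
The last inequality holds once $A_0$ and $A$ are large.

*Step 2: consequences of measuring inside the pulse.* Suppose that $n_1<j\le n$ and $b_j>0$. The first measurement time $t^*$ is then below $4w$, so $s^*=s(t^*)\le5w$. Put $\psi_*=\psi(s^*)$. In the first bucket, the simulation is the plan itself. This bucket contains $[0,8w]$, so by Lemma 9(i) the simulation passes through $\Gamma(7w)$.

Since $\psi$ is 1-Lipschitz and $Y\ge y_*$ on $[5w,7w]$,
$$Y(7w)-Y(s^*)=\int_{s^*}^{7w}(\varepsilon^3\psi+Y)\,ds\ \ge\ \varepsilon^3(\psi_*^2/2+2w^3).$$
Therefore $D:=Y(7w)^2-Y(s^*)^2$ satisfies $1\ge D\ge\varepsilon^6w^2(\psi_*^2/2+2w^3)$.

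All data have $y=0$, so the product form of the RBF kernel gives the identity
$$1-\sigma_{j-1}^2(\Gamma(s))=e^{-Y(s)^2}\big(1-\sigma_{j-1}^2(\zeta(s))\big).$$
The MSS chose $t^*$, so $\sigma_{j-1}(\Gamma(s^*))\ge\sigma_{j-1}(\Gamma(7w))$. By the identity, $\sigma^2_{j-1}(\zeta(s^*))\ge1-e^{-D}\ge D/2$. Hence some $h\in\mathcal B_{j-1}\subset\mathcal B_{n_1}$ has
$$h(\zeta(s^*))\ge\varepsilon^3w\,(\psi_*+w^{3/2})/3 .$$
With (4), this gives $\theta_h\psi_*\ge w\psi_*/3+w^{5/2}/6$. Thus $\theta_h\ge w/3$ and, since $\theta_h\le1$, also $\psi_*\ge w^{5/2}/6$. By Lemma 9, $b_j\ge\varepsilon^3(\psi_*-C\tau)$. We have shown that
$$b_j\ge\varepsilon^3w^{5/2}/12,\qquad\text{and}\qquad \theta_h\ge w/3\ \text{ for some }h\in\mathcal B_{j-1}.\tag{5}$$

*Step 3: summing.* Let $j$ be the last episode in $(n_1,n]$ with $b_j>0$. If there is none, we are done. Take $h$ from (5), and let $i\in(n_1,j)$ have $b_i>0$. Evaluate $h$ at the first measurement of episode $i$. By (3), Lemma 9(ii) and Lemma 8,
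$$\frac w3\,b_i\le\theta_hb_i\le\sqrt{E_i(h)}+\|\ell_h\|_\infty+C\tau\varepsilon^3\le C\sqrt{E_i(h)}+C\tau\varepsilon^3 .$$
By (5) for episode $i$, we have $wb_i/6\ge\varepsilon^3w^{7/2}/72$. For large $A$, this exceeds the last term. Hence $b_i^2\le CE_i(h)/w^2$. Since $\sum_{i<j}E_i(h)\le1$ and $b_j\le1$, the claim follows. ∎

*Proof of Proposition 7.* Take $A$ so large that the bound of Lemma 10 implies $2+V_n\le A^2\kappa m^2/4$. By induction, Lemmas 9 and 10 show that all episodes in $(n_0,N]$ are misled. Lemma 9(iii) gives $r_n\ge y_*/4=\varepsilon^3/(256m^2)$. ∎

*Proof of Theorem 1.* The data lie in $[0,1]\times\{0\}\times\mathcal U$. This set is a union of four rectangles, each isometric to a subset of the unit square. By Fact 14, with probability at least $1-\delta$, we have $\beta_n^*\le C_\delta\log^{3/2}(2+M_n)$ for all $n$. The constant does not depend on $m$ or $\varepsilon$. We work on this event.

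For (a), take $\kappa=1$, $\bar\beta=\beta$ and $\varepsilon=(Am^{7/2}\beta)^{-1}$. Proposition 7 applies for large $N$. Both $n_0$ and $m^2/\varepsilon^3$ are polylogarithmic in $N$, which gives the claim.

For (b), we may assume $\alpha<1$. Take $m=m_N$, $\bar\beta=\beta_N$ and $\varepsilon=N^{-\alpha/7}$. Iterating $m_{n^2}=\mathcal O(m_n)$ gives $m_N\le\kappa m_{n_0}$ with $\kappa$ independent of $N$. Since $m_{n_0}\ll\beta_{n_0}$, Proposition 7 applies for large $N$. It gives
$$R_N\ge(N-n_0)\,N^{-3\alpha/7}/(256m_N^2)\ge N^{1-\alpha}.\qquad∎$$

### A.2 Bounding the Regret of Unconstrained Planning

*Proof of Theorem 2.* Write $\beta=\beta_n$ and $\underline\sigma=(1+M_n)^{-1/2}$, and set $q=1/(e\|xG\|)$. Since $\|xG\|\ge\sup|xG|=e^{-1/2}$, we have $q\le1$. The real state is always $0$, so $xG$ vanishes on the data. Fact 12 gives
$$\sigma_n(x,u)\ge q\max\{\underline\sigma,|x|\}\qquad\text{whenever }|x|^2+|u|^2\le2 .\tag{6}$$

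Let $\xi\le1/3$ be the minimum appearing in the claimed bound, and consider the constant policy $\bar u=(3\xi,0,\dots,0)$. There is a sign $\varsigma$ for which the edge $F=\mu_n+\varsigma\beta\sigma_n$ of the band satisfies
$$\varsigma F(x,\bar u)\ge\beta\sigma_n(x,\bar u)/2\qquad\text{for all }x.\tag{7}$$
If $\beta\ge2\beta^*_n$, either sign works. For RBF, $\mu_n(x,\bar u)=e^{-x^2/2}\mu_n(0,\bar u)$, and we take the sign of $\mu_n(0,\bar u)$. The band contains $0$ and $F$, so it contains every function lying pointwise between them.

*Continuous time.* Use the model $\chi(x)F$. Here $\chi$ is Lipschitz with values in $[0,1]$, equals $1$ for $|x|\le\xi$, and vanishes for $|x|\ge2\xi$. Along its trajectory, $\varsigma x=|x|$ is nondecreasing and at most $2\xi$. While $|x|\le\xi$, (6) and (7) give
$$\frac d{dt}|x|\ge\frac{q\beta}4\,(\underline\sigma+|x|).$$
Since $\xi\le\underline\sigma(e^{q\beta/8}-1)$, we have $|x|\ge\xi$ on $[1/2,1]$. Also $v\in[\xi,3\xi]$ throughout. So this plan costs at most $3\xi/12-\xi/2=-\xi/4$.

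Let $v_0$ be the first coordinate of $\pi_{n+1}(0)$. Since $L_\pi=1$, every trajectory under $\pi_{n+1}$ has $v\le v_0$, and so costs at least $-v_0$. Optimality of the plan forces $v_0\ge\xi/4$. The real cost is $v_0/12$ and the real optimum is $0$. Hence $r_{n+1}\ge\xi/48$.

*Discrete time.* Use the model $\varsigma\min\{\xi,\varsigma F\}$. By (6) and (7),
$$\xi\ge|x_{i+1}|\ge\min\big\{\xi,\ (q\beta/2)\max\{\underline\sigma,|x_i|\}\big\}.$$
Since $q\beta/2\ge1$ and $\xi\le\underline\sigma(q\beta/2)^K$, induction gives $|x_K|=\xi$. The plan costs at most $3\xi K/H-\xi=-\xi/2$. Every plan under $\pi_{n+1}$ costs at least $-Kv_0$, so $v_0\ge\xi/(2K)$. Thus $r_{n+1}=Kv_0/H\ge\xi/(12K)$. ∎

The continuous-time bound also holds when open-loop inputs are planned and executed. It suffices to replace $v_0$ by $\int_0^1u_1\,dt$.

*Proof of Proposition 3.* The function $(1-x_1^2-x_2^2)G$ vanishes on the data. Consider the segment $x_1\in[-1,1]$, $x_2=\omega=u=0$. On it, $f^*=0$, and Fact 12 gives $\sigma_n\gtrsim\underline\sigma+1-x_1^2$. The band therefore allows both the velocity $0$ and the velocity $(\beta_n\sigma_n/2,0,0)$. A plan can cross the segment in time
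$$\mathcal O\left(\frac1{\beta_n}\int_{-1}^1\frac{dx_1}{\underline\sigma+1-x_1^2}\right)=\mathcal O\left(\frac{\log(2+M_n)}{\beta_n}\right)$$
and then rest at the target. Its running cost is at most $4$ during the crossing and $0$ afterwards. ∎

### A.3 Bounding Valid Confidence Widths

In this subsection, constants depend only on $d$. Since the kernel is translation invariant, we may center the cube at the origin.

Let $p$ be a large integer. Take the nodes $t_j=\cos(j\pi/p)$ for $0\le j\le p$, with weights $\omega_j=\prod_{l\ne j}(t_j-t_l)^{-1}$. Then $|\omega_j|\in\{W/2,W\}$ with $W=2^{p-1}/p$ (Berrut and Trefethen, 2004). Put
$$a=p^{-d-1},\qquad D=(p+1)^d,\qquad \rho^2=\Big(\frac{a^{2p}}{p!\,W^2}\Big)^d\le1 .$$
For $\alpha\in\{0,\dots,p\}^d$, let
$$z_\alpha=a\,(t_{\alpha_1},\dots,t_{\alpha_d}),\qquad \Omega_\alpha=\frac1{G(z_\alpha)}\prod_{i=1}^d\frac{\omega_{\alpha_i}}W .$$
All $|\Omega_\alpha|$ lie between two positive constants. The next lemma says that values on this grid obey exactly one approximate linear relation.

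**Lemma 11.** *(i) Every $h$ in the RKHS satisfies $|\sum_\alpha\Omega_\alpha h(z_\alpha)|\le C\rho\|h\|$.*

*(ii) If $\sum_\alpha\Omega_\alpha v_\alpha=0$, then some $h$ satisfies $h(z_\alpha)=v_\alpha$ for all $\alpha$ and $\|h\|^2\le Cpa^2\|v\|_1^2/\rho^2$.*

*Proof.* (i) The sum $\sum_j\omega_jt_j^{\,l}$ is a divided difference of $t^l$. It vanishes for $l<p$. Otherwise it is at most $\binom lp$ in absolute value, by the mean value theorem. In the basis of Fact 13, the squared norm of the functional is therefore at most
$$\Big(\frac1{W^2}\sum_{i\ge0}\frac{a^{2(p+i)}}{(p+i)!}\binom{p+i}p^2\Big)^d\le\rho^2\Big(\sum_{i\ge0}\big((p+1)a^2\big)^i\Big)^d\le C\rho^2 .$$

(ii) Take $h(z)=Q(z/a)G(z)$, with the Lagrange polynomial
$$Q(s)=W^d\sum_\alpha\Omega_\alpha v_\alpha\prod_{i=1}^d\prod_{l\ne\alpha_i}(s_i-t_l).$$
The coefficient of $\prod_is_i^{\,p-l_i}$ has absolute value at most $CW^d\|v\|_1\prod_i\binom p{l_i}$. By hypothesis, it vanishes for $l=0$. Fact 13 and the inequality $\binom pl^2(p-l)!\le p!\,p^l$ give
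$$\|h\|^2\le\frac{C\|v\|_1^2}{\rho^2}\sum_{l\ne0}(pa^2)^{l_1+\dots+l_d}\le\frac{Cpa^2\|v\|_1^2}{\rho^2}.\qquad∎$$

*Proof of Theorem 4.* Let $f^*=0$ and $n=\lceil\rho^{-2}\rceil$. For $\alpha\ne0$, put $g_\alpha=-\Omega_\alpha/\Omega_0$ and sample $z_\alpha$ exactly $n$ times. If the sample mean has the sign opposite to $g_\alpha$, sample it $n$ more times. Let $n_\alpha$ be the final count and $v_\alpha$ the final mean. The $v_\alpha$ are independent, with
$$\mathbb E[g_\alpha v_\alpha]=\frac{|g_\alpha|}{2\sqrt{2\pi n}},\qquad \mathbb E[v_\alpha^2]\le\frac1n .$$
Define $v_0=\sum_{\alpha\ne0}g_\alpha v_\alpha$. By Chebyshev's inequality, with probability $1-\mathcal O(1/D)$,
$$v_0\ge\frac D{C\sqrt n}\qquad\text{and}\qquad \|v\|_1\le\frac{CD}{\sqrt n}.$$

We work on this event. The final posterior mean $\mu$ minimizes
$$\|h\|^2+\sum_{\alpha\ne0}n_\alpha\big(h(z_\alpha)-v_\alpha\big)^2 .$$
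By Lemma 11(ii), the minimum is at most $Cpa^2D^2$, which is at most $1$ for large $p$. By Lemma 11(i), every $h$ satisfies
$$\Big|h(z_0)-\sum_{\alpha\ne0}g_\alpha h(z_\alpha)\Big|\le\frac{C\|h\|}{\sqrt n}.$$
Apply this to $\mu$, and to the maximizer in Fact 12. Cauchy–Schwarz then gives
$$|\mu(z_0)-v_0|\le C\sqrt{D/n},\qquad \sigma(z_0)\le C\sqrt{D/n}.$$
For large $p$, it follows that $\mu(z_0)/\sigma(z_0)\ge\sqrt D/C$ with probability above $1/2$.

The design uses at most $2Dn\le e^{Cp\log p}$ observations. Validity and monotonicity imply $\beta(M)\ge p^{d/2}/C$ for all $M\ge e^{Cp\log p}$. Take $p=\lfloor\log M/(C\log\log M)\rfloor$. ∎

### A.4 Bounding the Regret under Regularization

*Proof of Proposition 6.* Fix an episode and write $\sigma=\sigma_{n-1}$. Let $\hat x$ be the plan, or one of its restarts, and put $\Delta(t)=|\hat x(t)-x(t)|$. Calibration gives $|\dot{\hat x}-f^*(\hat z)|\le2\sqrt{d_x}\,\beta\sigma(\hat z)$. Since $f^*$, $\pi_n$ and $\sigma$ are Lipschitz, almost everywhere
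$$\dot\Delta\le C\Delta+C\beta\sigma(\hat z),\qquad |\sigma(\hat z)-\sigma(z)|\le C\Delta .\tag{8}$$

For the plan, (8) yields $\dot\Delta\le C(1+\beta)\Delta+C\beta\sigma(z)$. The real optimal trajectory is a feasible plan, so $r_n\le C\max_t\Delta(t)$. Grönwall's inequality gives
$$r_n\le C\beta e^{C\beta}\int_0^1\sigma(z_n(t))\,dt .$$

For a restart, let $\hat\sigma$ be the maximum of $\sigma(\hat z)$ over its bucket. By (8), $|\sigma(\hat z)-\sigma(z)|\le C\beta\hat\sigma/m_n$ on that bucket. This is at most $\hat\sigma/2$ when $m_n/\beta$ is large enough. Then $\sigma(z)\le3\hat\sigma/2$ throughout the bucket, while the measured point has $\sigma\ge\hat\sigma/2$. So the integral is at most $3\sigma_{n-1}(z_n^\star)$, where $z_n^\star$ is the most uncertain point measured in episode $n$.

Discarding the other measurements only increases variances. Let $\mathbf K^\star$ be the Gram matrix of $z_1^\star,\dots,z_N^\star$. The inequality $s\le2\log(1+s)$ on $[0,1]$ and the chain rule for determinants give
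$$\sum_{n\le N}\sigma_{n-1}^2(z_n^\star)\le2\lambda\log\det(I+\mathbf K^\star/\lambda)\le4\lambda\gamma_N .$$
Cauchy–Schwarz proves the first bound. For the second, Fact 14 gives $\beta_n^*\le B+1$ for all $n\le N$ with probability at least $1-\delta$, as well as $\gamma_{mN}\le m\gamma_N$. ∎

### A.5 Useful Facts and Inequalities

**Fact 12.** *For $\lambda=1$, we have $\sigma_n(z)=\max_{h\in\mathcal B_n}h(z)$. Consequently, every $h$ in the RKHS satisfies*
$$|h(z)|\le\Big(\|h\|^2+\sum_{j\le n}E_j(h)\Big)^{1/2}\sigma_n(z).$$
*Taking $h=k(z,\cdot)$ gives $\sigma_n\ge(1+M_n)^{-1/2}$. For every $\lambda$, the Lipschitz constant of $\sigma_n$ is at most that of the feature map $\phi(z)=k(z,\cdot)$.*

These claims follow from $\sigma_n(z)=\big\|\big(I+\lambda^{-1}\sum_i\phi(z_i)\otimes\phi(z_i)\big)^{-1/2}\phi(z)\big\|$, where the sum runs over the data.

**Fact 13.** *The functions $z^\alpha G(z)/\sqrt{\alpha!}$, for $\alpha\in\mathbb N_0^d$, form an orthonormal basis of the RBF space (Steinwart et al., 2006). If $\|h\|\le1$ in this space, then $|\nabla h|\le1$ and $\|\nabla^2h\|_{\mathrm{op}}\le\sqrt3$. A Matérn space is a Sobolev space, so it contains every Schwartz function.*

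**Fact 14** (Abbasi-Yadkori, 2013; see Whitehouse et al., 2023, Theorem 1). *Under any sequential design, with probability at least $1-\delta$, for all $n$,*
$$\beta_n^*\le B+\sqrt{\frac{\log\det(I+\mathbf K_n/\lambda)+2\log(d_x/\delta)}{\lambda}} .$$
*The log-determinant is subadditive under partitions of the data. For $M$ points in a fixed $j$-dimensional cube and $\lambda=1$, it is $\mathcal O(\log^{j+1}M)$ for RBF (Srinivas et al., 2010) and $\tilde{\mathcal O}(M^{j/(2\nu+j)})$ for Matérn (Vakili et al., 2021a).*
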